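# On Matching Dense Graphs Using Graph-Dependent Ambiguity Sets and Random Seeds: The Sharp Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Matching two correlated Erdős–Rényi graphs on $n$ vertices is studied when every vertex has an *ambiguity set*, that is, a shortlist of at most $L$ labels containing the correct one. Known conditions require the sets to be independent of the edges, and the dependent case was left open. Here the sets may depend arbitrarily on both graphs and on the labeling. A fraction $\gamma<1$ of the vertices, drawn independently of the sets, are seeds. It is assumed that each edge attribute has probability $n^{-o(1)}$, that $2\le L\le n^{1-\Omega(1)}$, and that the number of seeds exceeds $L$ by a specified factor $n^{o(1)}$, which permits $\gamma=0$. The sharp worst-case threshold for labeling all but $o(n)$ vertices is shown to be
$$nI(X;Y)=\log\frac nL+\frac{2}{1+\gamma}\log L,$$
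where $I(X;Y)$ is the mutual information between corresponding edges. Without seeds, the worst sets of size two already force $nI(X;Y)\ge(2-o(1))\log n$. If $L=o(\log n)$ and the attribute probabilities are bounded below, a spectral strategy attains the threshold in polynomial time.

## I. Introduction

Two networks that describe the same entities tend to have correlated edges. Graph matching uses this correlation to identify the vertices of an anonymized graph with those of a labeled one. It arises in social network de-anonymization, computer vision and computational biology.

The limits of matching correlated Erdős–Rényi (ER) graphs without side-information are well studied [2]–[6]. For Gaussian weights, and for a range of binary models, the threshold is $nI(X;Y)=2\log n$ [4]. At such weak correlation, low-degree bounds suggest that no efficient algorithm exists [7]. Side-information has been studied in the form of seeds [8]–[10], partially correct seeds [11] and vertex attributes [12], [13]. In these models it is independent of the edges given the labeling. Refinement procedures such as the one in [14] accept input computed from the graphs, but that input is already a correct partial matching.

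Shariatnasab, Shirani, Garg and Erkip [1] generalized seeds to ambiguity sets. They gave sufficient conditions and necessary conditions for several random models. For equiprobable sets of size about $L$, their necessary condition is $nI(X;Y)\ge 2\log L$ to first order. Their results also assume independence from the edges, and Remark 1 of [1] poses the dependent case as an open direction. This case includes one of their motivating applications, in which a coarse algorithm produces the shortlists and a fine algorithm completes the matching.

Dependence causes two difficulties. First, the sets may only repeat information that is already in the graphs. Second, there are about $n^{nL}$ collections of sets, while the relevant deviations have probability $e^{-\Theta(n\log n)}$, so a direct union bound fails.

This paper settles the dependent case for dense graphs, with the following contributions:

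- We prove that matching succeeds above the threshold in the abstract, with $Ln^{o(1)}$ or more random seeds, however the sets were produced (Theorem 1).
- We prove the matching converse (Theorem 3). For $nI(X;Y)\ge\log n$, the worst sets are the shortlists of a natural fingerprinting procedure. Below $\log n$, sets of size two suffice for the converse.
- We show that seeds cannot be dispensed with (Theorem 4). Without them, $nI(X;Y)=\log(nL)$ is the threshold for finding $e^{o(n)}$ candidate labelings, one of which is almost correct (Corollary 1).
- For attribute probabilities bounded below and $I(X;Y)\to0$, we give a polynomial-time strategy. It succeeds with $L^2\log n$ seeds if $nI(X;Y)\ge(1+\epsilon)\log n$ and $L=o(nI(X;Y))$ (Theorem 2).

Several ideas are borrowed. Corollary 1 is an analogue of list recovery of codes [15], and the use of a few trusted samples follows semi-verified learning [16]. Lemma 4(a) is the pinning lemma [17], [18], and Lemma 3 uses Maurey's sampling argument [19]. Improved concentration for averages of nearly orthogonal configurations appears in Subag's work on spin glasses [20]. The converse boosts a moment bound by concentration, as in Frieze [21].

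*Notation:* Logarithms are natural, $[n]=\{1,\dots,n\}$, and "w.h.p." means with probability tending to one. A *partial labeling* is an injective map $\pi$ from a subset of $[n]$ to $[n]$, and $\pi_A$ is its restriction to $A$. We identify $\pi$ with its $n\times n$ zero-one matrix, whose rows are vertices and whose columns are labels. For matrices, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_F$ are the Frobenius inner product and norm.

## II. Problem Formulation

**Definition 1 (Correlated ER Graphs).** Let $P_{X,Y}$ be a distribution on a finite product alphabet, possibly depending on $n$. Let $\sigma$ be a uniformly random permutation of $[n]$. The anonymized graph has edge attributes $\mathbf X=(X_{ij})$, indexed by unordered pairs of vertices. The labeled graph has attributes $\mathbf Y=(Y_{ab})$, indexed by unordered pairs of labels. Given $\sigma$, the pairs $(X_{ij},Y_{\sigma(i)\sigma(j)})$ are independent with law $P_{X,Y}$.

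**Definition 2 (Ambiguity Set Generator).** An *$L$-generator* is any conditional distribution, given $(\mathbf X,\mathbf Y,\sigma)$, of sets $\mathcal L=(\mathcal L_1,\dots,\mathcal L_n)$ with $\sigma(i)\in\mathcal L_i$ and $|\mathcal L_i|\le L$ for all $i$.

**Definition 3 (Matching Strategy).** The *seeds* form a uniformly random set of $s$ vertices, independent of $(\mathbf X,\mathbf Y,\sigma,\mathcal L)$. A strategy, which may be randomized, observes $\mathbf X,\mathbf Y,\mathcal L$, the seeds and their labels. It outputs a map $\hat\sigma:[n]\to[n]$. Its *error* is $\frac1n\sum_iP(\hat\sigma(i)\ne\sigma(i))$. It *succeeds* if the supremum of its error over all $L$-generators tends to zero.

**Remark 1.** The error criterion is that of [1]. Any output can be turned into a bijection while at most doubling the error. The strategy knows $P_{X,Y}$ and $L$, but not the generator.

Write $I_n=I(X;Y)$, and let $1/\Lambda$ be the smallest probability of a letter under $P_X$ or $P_Y$. Except in Theorem 2, we assume
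$$\Lambda=n^{o(1)},\qquad L\ge2,\qquad \frac{nI_n}{\log n}\to c\in(0,\infty),\qquad \frac{\log L}{\log n}\to\beta\in[0,1),\qquad \frac sn\to\gamma\in[0,1).\tag{1}$$
The threshold is
$$c^*=1-\beta+\frac{2\beta}{1+\gamma}=1+\kappa\beta,\qquad\text{where }\kappa=\frac{1-\gamma}{1+\gamma}.\tag{2}$$
The notation $\tilde O(\cdot)$ hides a power of $\Lambda\log n$ with an absolute exponent.

## III. Mixtures of Permuted Edge Sequences

This section gives bounds that hold simultaneously for all mixtures of labelings, including mixtures chosen after seeing the graphs. The proofs are in Appendix A.

Define $\rho>0$ and $\phi$ by
$$P_{X,Y}(x,y)=P_X(x)P_Y(y)\big(1+\rho\phi(x,y)\big),$$
where $\phi$ has second moment one under $P_X\times P_Y$. Then $|\phi|\le\Lambda$. The function $\phi$ has mean zero in each argument, and mean $\rho$ under $P_{X,Y}$. Pinsker's inequality gives $|\rho\phi|\le\Lambda^2\sqrt{I_n}=o(1)$, so Taylor expansion yields
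$$\rho^2=(2+o(1))I_n.\tag{3}$$
In particular, $\rho=\tilde O(n^{-1/2})$ under (1). We set $\phi(x,Y_{aa})=0$.

Let $P_0$ be the law under which $\mathbf X$ and $\mathbf Y$ are independent with their original marginals. Given $\sigma$, the log-likelihood ratio against $P_0$ has mean $\binom n2I_n$ and variance $O(n^2I_n)$. By Chebyshev's inequality, every event $\mathcal E$ concerning the graphs satisfies
$$P(\mathcal E)\le o(1)+e^{n^2I_n}P_0(\mathcal E).\tag{4}$$

**Definition 4 (Arrays and Scores).** An *array* $m$ assigns to each vertex pair $e$ a function $m_e(x)$ with mean zero under $P_X$. We write
$$m(\mathbf X)=\sum_em_e(X_e),\qquad \langle m,m'\rangle=\sum_e\mathbb E_{P_X}[m_em'_e],\qquad \|m\|^2=\langle m,m\rangle.$$
A *score* is a function $f(\mathbf X)=m_f(\mathbf X)+b_f$, with $m_f$ an array and $b_f$ a number. The *width* of a bounded family $\mathcal K$ of scores determined by $\mathbf Y$ is
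$$w(\mathcal K)=\mathbb E_0\Big[\sup_{f\in\mathcal K}f(\mathbf X)\,\Big|\,\mathbf Y\Big].$$

For $n\times n$ matrices $P,Q$, define the array
$$(P*Q)_{\{i,j\}}(x)=\frac12\sum_{a,b}(P_{ia}Q_{jb}+Q_{ia}P_{jb})\,\phi(x,Y_{ab}).$$
For disjoint $A,B$, the number $(\pi_A*(\pi_A+2\pi_B))(\mathbf X)$ is the sum of $\phi(X_{ij},Y_{\pi(i)\pi(j)})$ over the pairs in $A\cup B$ that meet $A$. Up to $O(n)$, the number of such pairs is
$$N(A,B)=|A|^2/2+|A||B|.$$

**Lemma 1 (Regularity).** W.h.p. $\mathbf Y$ is *regular*, meaning that for all partial labelings $\pi,\tau,\pi',\tau'$,
$$\langle\pi*\tau,\pi'*\tau'\rangle=\tfrac14\big(\langle\pi,\pi'\rangle\langle\tau,\tau'\rangle+\langle\pi,\tau'\rangle\langle\tau,\pi'\rangle\big)+\tilde O(n^{3/2}).\tag{5}$$
Fix a regular $\mathbf Y$. For $\theta\in(0,1]$ and a partial labeling $\pi$ of a disjoint union $A\cup B$,
$$\log\mathbb E_0\big[e^{\theta\rho\,(\pi_A*(\pi_A+2\pi_B))(\mathbf X)}\,\big|\,\mathbf Y\big]\le\tfrac12\theta^2\rho^2N(A,B)+\tilde O(\sqrt n).\tag{6}$$
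For any distribution of such triples $(\pi,A,B)$,
$$\big\|\mathbb E[\pi_A*(\pi_A+2\pi_B)]\big\|^2\le2n\|\mathbb E\pi_A\|_F^2+\tilde O(n^{3/2}).\tag{7}$$

**Lemma 2 (Uniform Bound for Mixtures).** For each $u$ in a finite set $\mathcal U$, let a family $\mathcal K_u$ and an array $m_u$ be determined by $\mathbf Y$, with $\|m_f-m_u\|\le n^2$ for all $f\in\mathcal K_u$. Let $t=\log|\mathcal U|+n\log^2n$ and
$$\Delta=\max_u\ \sup_{f\in\operatorname{conv}\mathcal K_u}\Big\{f(\mathbf X)-m_u(\mathbf X)-w(\mathcal K_u)-4\sqrt{\Lambda t}\,\big(1+\|m_f-m_u\|\big)\Big\}.$$
Then $\mathbb E_0[\Delta\mid\mathbf Y]\le1$ for large $n$. Moreover, $\Delta\le0$ w.h.p. under the correlated law.

We call $m_u$ the *center*. The lemma allows a very large $\mathcal U$, provided the mixture is close to its center.

**Lemma 3 (Spread Mixtures).** Let $\omega\le n^{1/4}$ be a positive integer. W.h.p., for all convex combinations $P,Q$ of partial labelings,
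$$|(P*Q)(\mathbf X)|\le\tilde O(\sqrt{n\omega})\big(\|P\|_F^2+\|Q\|_F^2+n/\omega\big).$$

**Lemma 4 (Pinning).**

(a) Let $\xi_1,\dots,\xi_n$ each take at most $q$ values. For each integer $h\ge1$, some set $U$ with $|U|\le h$ satisfies $\sum_{i\ne j}I(\xi_i;\xi_j\mid\xi_U)\le n^2(\log q)/h$.

(b) Let $\omega\ge\log L$ be an integer. Call an observation $\mathcal O$ *stable* if every random variable $Z$ with $H(Z\mid\mathcal O)\le L\omega^2$ satisfies
$$\frac1n\sum_i\mathbb E\,d_{TV}\big(P_{\sigma(i)\mid\mathcal O,Z},\,P_{\sigma(i)\mid\mathcal O}\big)\le\frac1\omega.$$
Any observation that includes $\mathcal L$ becomes stable after adding $t$ independent uniform vertices and their labels, for some deterministic $t\le L\omega^7$.

## IV. Sufficient Conditions for Successful Matching

### A. Arbitrary Ambiguity Sets

**Theorem 1.** There is an absolute constant $C$ with the following property. If (1) holds, $s\ge L(\Lambda\log n)^C$ and $c>c^*$, then a successful matching strategy exists.

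*Proof Outline:* Suppose that a fraction $\alpha$ of the vertices have a true label of very small posterior probability. The correlation on all edges meeting these vertices must be explained by the freedom to choose among $n$ labels. This gives $c(\alpha-\alpha^2/2)\le\alpha$.

Next consider the edges among these vertices, and those joining them to seeds that were uncertain before being revealed. The generator cannot build their correlation into the sets. It must be explained by the freedom to choose among only $L$ labels, which gives $c\alpha^2/(2\kappa)\le\beta\alpha$.

Together, the inequalities force $\alpha=0$ when $c>1+\kappa\beta$. A final step excludes vertices that remain undecided among a few labels. The full proof is in Appendix B.

**Remark 2.** For $\gamma=0$, the threshold exceeds the value $2\log L$ in the converse of [1] by $\log(n/L)$. This is the information about a label that a set of size $L$ provides. The strategy in Theorem 1 comes from the minimax theorem, and we make no claim about its running time.

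### B. Spectral Matching Strategy

Let $D=\sqrt{nI_n/L}$ and $\lambda=D^{3/4}\sqrt{nL}$.

1. Remove from all sets every label that occurs in more than $DL$ sets. Let $\mathcal S$ consist of the remaining pairs $(i,a)$ with $a\in\mathcal L_i$.
2. Form the $\mathcal S\times\mathcal S$ matrix $M$ with entries $M_{(i,a),(j,b)}=\phi(X_{ij},Y_{ab})$ for $i\ne j$, and zero for $i=j$.
3. Obtain $\hat M$ by replacing each eigenvalue $\mu$ of $M$ by $\operatorname{sign}(\mu)\max(|\mu|-\lambda,0)$.
4. Let $\hat z$ be $n/s$ times the indicator vector of the pairs $(i,\sigma(i))\in\mathcal S$ with $i$ a seed. Give each vertex $j$ the remaining label $b$ that maximizes $(\hat M\hat z)_{(j,b)}$, or any label if none remains.

**Theorem 2.** Suppose that $\Lambda=O(1)$, $I_n\to0$, $\liminf nI_n/\log n>1$, $L=o(nI_n)$ and $L^2\log n\le s\le n$. Then the spectral strategy succeeds.

*Proof.* See Appendix C.

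**Remark 3.** Let $\Lambda=O(1)$ and $2\le L=o(\log n)$. Then $c^*=1$, and Theorem 2 attains this value in polynomial time with $\lceil\log^3n\rceil$ seeds.

## V. Necessary Conditions for Successful Matching

**Theorem 3.** Suppose that (1) holds and $c<c^*$. There are $L$-generators and a constant $\delta>0$ such that, for large $n$, every strategy has error at least $\delta$, even if it knows the generator. The generators depend on $s$ only through $\gamma$. If $c<1$, their sets have size at most two.

**Theorem 4.** Suppose that (1) holds, $s=0$ and $c<2$. There are $2$-generators against which every strategy has error at least $(2-c)/4-o(1)$.

The proofs are in Appendix D.

**Corollary 1.** Assume (1) with $s=0$. If $c>1+\beta$, one can output $\exp(\tilde O(L))$ maps such that, uniformly over $L$-generators, the best of them has $o(n)$ wrong labels in expectation. If $c<1+\beta$, this is impossible with $e^{o(n)}$ maps.

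*Proof.* For the first claim, draw $\lceil L(\Lambda\log n)^C\rceil=o(n)$ vertices at random. Run the strategy of Theorem 1 once for each assignment of labels from their ambiguity sets.

For the second claim, suppose that $e^{b_n}$ maps suffice, with $b_n=o(n)$. Take $s=o(n)$ seeds with $s/(1+b_n)\to\infty$, and choose the map that agrees with the most seeds. By Hoeffding's inequality and a union bound, its fraction of wrong labels is w.h.p. within $o(1)$ of the best. This contradicts Theorem 3 with $\gamma=0$. ∎

## VI. Conclusion

The worst-case threshold for matching with graph-dependent ambiguity sets and independent random seeds was determined, for edge attributes of probability $n^{-o(1)}$. It is attained in polynomial time for sets of size $o(\log n)$ when the attribute probabilities are bounded below. Polynomially sparse graphs, the boundary case $c=c^*$, and the least sufficient number of seeds remain open.

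## Appendix A: Proofs of Lemmas 1–4

We use the following inequality [22, Theorem 6.7]. Let $G$ be a function of independent variables, and let $G_e$ be its infimum over the $e$-th variable. If $\sum_e(G-G_e)^2\le v$ always, then $P(G>\mathbb EG+y)\le e^{-y^2/(2v)}$.

Let $G$ be the supremum of a bounded family of scores whose arrays have norm at most $R$. We may take the family to be closed. If $m$ is the array of a maximizer, then
$$(G-G_e)^2\le\big(\max_xm_e(x)-\min_xm_e(x)\big)^2\le2\Lambda\,\mathbb E_{P_X}m_e^2.$$
Hence
$$P_0\big(G>\mathbb E_0[G\mid\mathbf Y]+y\,\big|\,\mathbf Y\big)\le e^{-y^2/(4\Lambda R^2)}.\tag{8}$$

**Lemma 1.** The left side of (5) equals
$$\frac14\sum_{i\ne j}\mathbb E_{X\sim P_X}\Big[\phi(X,Y_{\pi(i)\tau(j)})\big(\phi(X,Y_{\pi'(i)\tau'(j)})+\phi(X,Y_{\tau'(i)\pi'(j)})\big)\Big],$$
where undefined terms are zero. Averaged over $\mathbf Y$, each product is one if its factors use the same edge of $\mathbf Y$, and zero otherwise. Coincidences of label pairs in the same order give the main term of (5), up to $O(n)$. There are $O(n)$ coincidences in the opposite order.

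Each $Y_{ab}$ occurs in $O(1)$ terms, each bounded by $\Lambda^2$. By McDiarmid's inequality, a deviation of $\Lambda^2n^{3/2}\log n$ has probability $e^{-\Omega(n\log^2n)}$. A union bound over at most $(n+1)^{4n}$ choices proves (5).

By (5) and bilinearity, $\|\pi_A*(\pi_A+2\pi_B)\|^2=N(A,B)+\tilde O(n^{3/2})$. A centered variable $W$ with $|W|\le1$ satisfies $\log\mathbb Ee^W\le\mathbb EW^2/2+\max|W|^3$. Applying this to each edge gives (6).

For (7), put $\tau=\pi_A+2\pi_B$ and $\Theta=\mathbb E[\pi_A\otimes\tau]$. Average (5) over two independent copies. The first product averages to $\|\Theta\|_F^2$. The second averages to the inner product of $\Theta$ with its transpose, which is no larger. Finally $\langle\tau,\tau'\rangle\le4n$, so $\|\Theta\|_F^2\le4n\|\mathbb E\pi_A\|_F^2$. ∎

**Lemma 2.** For $u\in\mathcal U$ and $R\in[n^2]$, let $G_{u,R}$ be the supremum of $f(\mathbf X)-m_u(\mathbf X)$ over $f\in\operatorname{conv}\mathcal K_u$ with $\|m_f-m_u\|\le R$. Empty families are ignored. Taking a convex hull does not change the width, and $m_u(\mathbf X)$ has mean zero. So $G_{u,R}$ has conditional mean at most $w(\mathcal K_u)$. By (8), for $y\ge0$,
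$$P_0\big(G_{u,R}>w(\mathcal K_u)+4R\sqrt{\Lambda t}+y\,\big|\,\mathbf Y\big)\le e^{-4t-y^2/(4\Lambda n^4)}.$$
Each $f$ is covered by some $R\le1+\|m_f-m_u\|$. A union bound gives
$$P_0(\Delta>y\mid\mathbf Y)\le e^{-2t-y^2/(4\Lambda n^4)}.$$
Integrating over $y$ proves the first claim. The second follows from $y=0$ and (4). ∎

**Lemma 3.** There are at most $(n+1)^{2n\omega}$ pairs $\hat P,\hat Q$ of averages of $\omega$ partial labelings. By (5), $\|\hat P*\hat Q\|\le\|\hat P\|_F\|\hat Q\|_F+\tilde O(n^{3/4})$. Apply (8) to each of the arrays $\pm\hat P*\hat Q$, take a union bound, and use (4). W.h.p., all these pairs satisfy
$$|(\hat P*\hat Q)(\mathbf X)|\le\tilde O(\sqrt{n\omega})\big(\|\hat P\|_F^2+\|\hat Q\|_F^2+n^{3/4}\big).$$
Given $P$ and $Q$, let $\hat P,\hat Q$ be independent empirical averages of $\omega$ samples with means $P,Q$. Then $\mathbb E[\hat P*\hat Q]=P*Q$ and $\mathbb E\|\hat P\|_F^2\le\|P\|_F^2+n/\omega$, and likewise for $\hat Q$. Taking expectations completes the proof. ∎

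**Lemma 4.** (a) Reveal the variables at independent uniform indices, one at a time. At each step, the average conditional entropy of the $\xi_i$ drops by the average conditional mutual information of a pair. The total drop is at most $\log q$. So one of the first $h$ drops is at most $(\log q)/h$, and some realization of the revealed indices serves as $U$.

(b) Let $\mathcal O_t$ be the observation with $t$ added vertices, and let $\eta(t)=\frac1n\sum_iH(\sigma(i)\mid\mathcal O_t)$. This function is nonincreasing with values in $[0,\log L]$. With $k=L\omega^4$, some $t\le L\omega^7$ satisfies
$$\eta(t)-\eta(t+k)\le(\log L)/\omega^3\le\omega^{-2}.$$
Let $\mathbf j$ consist of $k$ fresh uniform vertices. Subadditivity and the chain rule give
$$\frac kn\sum_iH(\sigma(i)\mid\mathcal O_t,Z)\ge H(\sigma(\mathbf j)\mid\mathbf j,\mathcal O_t)-H(Z\mid\mathcal O_t)\ge k\,\eta(t+k)-L\omega^2.$$
Thus $\frac1n\sum_iI(\sigma(i);Z\mid\mathcal O_t)\le2\omega^{-2}$. Pinsker's inequality gives stability. ∎

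## Appendix B: Proof of Theorem 1

For each $n$, deterministic strategies and deterministic generators form a finite zero-sum game. By the minimax theorem, it suffices to bound the error of a strategy that knows the generator, uniformly over generators.

Fix an integer $T\ge1$ and $\theta\in(0,1)$. Let $\omega=\lceil(\Lambda\log n)^{C_1}\rceil=n^{o(1)}$. The exponents hidden below do not depend on $C_1$. We may therefore fix an absolute $C_1\ge2$ for which each term $\tilde O(n/\sqrt\omega)$ is $o(n)$. With $C=8C_1$, we have $s\ge2L\omega^7$ for large $n$.

We condition throughout on the event that $\mathbf Y$ is regular, that the bound of Lemma 3 holds, and that $\Delta\le0$ in the applications of Lemma 2 giving (11), (12) and (15). These applications range over all collections of sets and all $r\in[T]$. The event thus depends only on the graphs, not on the generator, and has probability $1-o(1)$.

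Two estimates for the true labeling are needed. Both bound the mean of a nonnegative variable, so they survive the conditioning. First, Bernstein's inequality and a union bound over $3^n$ disjoint pairs give
$$\mathbb E\max_{A,B}\big|(\sigma_A*(\sigma_A+2\sigma_B))(\mathbf X)-\rho N(A,B)\big|=O(n^{3/2}).\tag{9}$$

Second, let $V(j,b)=\sum_{i\ne j}\phi(X_{ij},Y_{\sigma(i)b})$. For $b=\sigma(j)$, it has mean $\rho(n-1)$ and variance $O(n)$. For any other $b$, it is a sum of $n-2$ independent centered terms of variance one. Bernstein's inequality shows that the maximum over wrong labels exceeds $\sqrt{2n\log n}=(c^{-1/2}+o(1))\rho n$ by $o(\rho n)$ in expectation. Hence, for all $b$,
$$V(j,b)\le\rho n\big(1-(1-c^{-1/2})\mathbf 1\{b\ne\sigma(j)\}\big)+\epsilon_j,\qquad\epsilon_j\ge0,\quad\mathbb E\epsilon_j=o(\rho n).\tag{10}$$

**Step 1: Classifying the vertices.** Use Lemma 4(b) to extend $(\mathbf X,\mathbf Y,\mathcal L)$ to a stable observation $\mathcal O$. Add an independent uniform set $\Gamma$ of $s-2L\omega^7=(\gamma+o(1))n$ vertices with their labels. Extend the result to a stable observation $\mathcal O'$.

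At most $s$ vertices have been revealed. Their law is invariant under permutations and independent of $(\mathbf X,\mathbf Y,\sigma,\mathcal L)$. Completing them at random to an $s$-set gives a uniform seed set, so a strategy can simulate $\mathcal O'$.

Let $P^0=\mathbb E[\sigma\mid\mathcal O]$ and $P'=\mathbb E[\sigma\mid\mathcal O']$ be the matrices of posterior marginals. Choose $r\in[T]$ so that, in expectation, at most $n/T$ vertices have $P'_{i\sigma(i)}\in(\omega^{-r-1},\omega^{-r}]$. Define
$$F=\{i:P^0_{i\sigma(i)}\le\omega^{-1}\},\qquad A=\{i\in F:P'_{i\sigma(i)}\le\omega^{-r-1}\},$$
$$B=F\cap\Gamma,\qquad K=\{i:P'_{i\sigma(i)}>\omega^{-r}\},\qquad\alpha=|A|/n.$$
Each row of $P^0$ has at most $\omega$ entries above $1/\omega$. So the probability that $i\notin F$ and $P'_{i\sigma(i)}\le\omega^{-r-1}$ is at most $1/\omega$. It follows that
$$\mathbb E|[n]\setminus(A\cup K)|\le n/T+o(n).$$

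The set $\Gamma$ is independent of $F$, so $\mathbb E\big||B|-\gamma|F|\big|=o(n)$. Also $A\subseteq F\setminus B$. Therefore
$$\frac{\mathbb EN(A,K)}{n^2}\ge\mathbb E\Big[\alpha-\frac{\alpha^2}2\Big]-\frac1T-o(1),\qquad\frac{\mathbb EN(A,B)}{n^2}\ge\frac{\mathbb E\alpha^2}{2\kappa}-o(1).$$

Below, a conditional expectation of a random score means the corresponding mixture of scores. Its weights depend on $\mathbf X$, which Lemma 2 permits.

**Step 2: The inequality with $n$ labels.** Let $\mathcal H=(\mathcal H_i)$ be any collection of sets of size at most $\omega^r$. Let $\mathcal K_{\mathcal H}$ consist of the scores
$$\rho\,(\pi_{A'}*(\pi_{A'}+2\pi_{K'}))(\mathbf X)-\tfrac12\rho^2N(A',K')-|A'|\log n,$$
where $A',K'$ are disjoint and $\pi$ is a partial labeling of their union with $\pi(i)\in\mathcal H_i$ on $K'$. Jensen's inequality and (6) give
$$w(\mathcal K_{\mathcal H})\le\log\sum_f\mathbb E_0[e^{f(\mathbf X)}\mid\mathbf Y]\le n\log(3\omega^r)+\tilde O(\sqrt n)=o(n\log n).$$
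Apply Lemma 2 to all $\mathcal H$, with center zero and $t=\tilde O(n\omega^r)$.

Now take $\mathcal H_i=\{a:P'_{ia}>\omega^{-r}\}$, and let $f$ be the score of $(\sigma,A,K)$. The mixture $\mathbb E[f\mid\mathcal O']$ lies in $\operatorname{conv}\mathcal K_{\mathcal H}$. Since $\|\mathbb E[\sigma_A\mid\mathcal O']\|_F^2\le n\omega^{-r-1}$, its array has norm $O(\rho n\omega^{-(r+1)/2})$ by (7). The last term in Lemma 2 is then $\tilde O(n/\sqrt\omega)$, so $\mathbb Ef(\mathbf X)\le o(n\log n)$. By (3) and (9),
$$\mathbb E\big[c(\alpha-\alpha^2/2)-\alpha\big]\le c/T+o(1).\tag{11}$$

**Step 3: The inequality with $L$ labels.** Fix a collection $\mathcal L$ and a partial labeling $\tau$ with domain $B'$. Let $\mathcal K_{\mathcal L,\tau}$ consist of the scores
$$\rho\,(\pi*(\pi+2\tau))(\mathbf X)-\tfrac12\rho^2N(A',B')-|A'|\log L,$$
where $\pi$ has domain $A'$, $\pi(i)\in\mathcal L_i$ on $A'$, and $\pi+\tau$ is a partial labeling. As in Step 2, this family has width at most $O(n)$.

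Put $t_1=n\log(n+1)+n\log^2n$ and
$$\mathcal K_{\mathcal L}=\big\{f-4\sqrt{\Lambda t_1}\,(1+\|m_f\|):\ f\in\operatorname{conv}\mathcal K_{\mathcal L,\tau}\text{ for some }\tau\big\}.$$
The expectation bound in Lemma 2, applied with index $\tau$ and center zero, gives $w(\mathcal K_{\mathcal L})\le O(n)$.

Apply Lemma 2 again, now to the families $\mathcal K_{\mathcal L}$ with centers $\rho P*(P+2Q)$. Here $P,Q$ range over matrices supported on $\mathcal L$, with row sums at most one and entries that are nonnegative multiples of $n^{-3}$. There are $e^{O(nL\log n)}$ triples $(\mathcal L,P,Q)$. Rounding entries down to this grid changes each value of the center by $O(\Lambda n^{-2})$. So the following holds for all $g\in\operatorname{conv}\mathcal K_{\mathcal L}$ and all such $P,Q$, on the grid or not:
$$g(\mathbf X)\le O(n)+\rho\,(P*(P+2Q))(\mathbf X)+\tilde O(\sqrt{nL})\big(1+\|m_g-\rho P*(P+2Q)\|\big).\tag{12}$$

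Let $\xi_i$ record $\sigma(i)$ and whether $i$ is in $A$, in $B$, or in neither. Apply Lemma 4(a) conditionally on $\mathcal O$, with $q=3L$ and $h=L\omega$. Put $Z=\xi_U$. Then $H(Z\mid\mathcal O')\le H(Z\mid\mathcal O)\le L\omega^2$, so the stability of both observations applies to $Z$.

Let $f\in\mathcal K_{\mathcal L,\sigma_B}$ be the score with $\pi=\sigma_A$, and let $f_1=\mathbb E[f\mid\mathcal O',Z]$. Since $\mathcal O'$ determines $\sigma_B$, we have $f_1\in\operatorname{conv}\mathcal K_{\mathcal L,\sigma_B}$. We use (12) with
$$g=\mathbb E\big[f_1-4\sqrt{\Lambda t_1}(1+\|m_{f_1}\|)\,\big|\,\mathcal O,Z\big],\qquad P=\mathbb E[\sigma_A\mid\mathcal O,Z],\qquad Q=\mathbb E[\sigma_B\mid\mathcal O,Z].$$
Three terms must be controlled.

*The subtracted term.* Row $i$ of $\mathbb E[\sigma_A\mid\mathcal O',Z]$ has sum at most one. Its entries are at most $\omega^{-2}$ plus the total variation change in the law of $\sigma(i)$ caused by $Z$. By stability of $\mathcal O'$, this matrix has expected squared norm at most $2n/\omega$. By (7), the subtracted term has mean $\tilde O(n/\sqrt\omega)$.

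*The center.* Both $A$ and $B$ lie in $F$. The same argument with $\mathcal O$ gives $\mathbb E\|P\|_F^2,\ \mathbb E\|Q\|_F^2\le2n/\omega$. By Lemma 3, the center contributes $\tilde O(n/\sqrt\omega)$ in expectation.

*The distance to the center.* The array $m_g$ is the mean of $\rho\,\sigma_A*(\sigma_A+2\sigma_B)$ given $(\mathcal O,Z)$. The entry of this random array at $\{i,j\}$ is a function of $(\xi_i,\xi_j)$ bounded by $\rho\Lambda$. Its mean under the product of the two conditional marginals is the entry of the center. By Pinsker's inequality and Lemma 4(a), the expected squared distance is $\tilde O(\rho^2n^2/(L\omega))$. So the last term of (12) has mean $\tilde O(\sqrt{nL}+n/\sqrt\omega)=o(n)$.

Thus $\mathbb Ef(\mathbf X)\le O(n)$. By (3) and (9),
$$\mathbb E\Big[\frac{c\alpha^2}{2\kappa}-\beta\alpha\Big]\le o(1).\tag{13}$$
Adding $\kappa$ times (13) to (11) cancels the quadratic terms and gives $(c-c^*)\mathbb E\alpha\le c/T+o(1)$. Hence
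$$\frac1n\mathbb E|[n]\setminus K|\le\delta_T+o(1),\qquad\delta_T=\frac1T\Big(1+\frac c{c-c^*}\Big).\tag{14}$$

**Step 4: Removing the remaining ambiguity.** For sets $\mathcal H_i\subseteq\mathcal L_i$ of size at most $\omega^r$, consider the scores
$$\theta\rho\,(\pi*\pi)(\mathbf X)-\tfrac14\theta^2\rho^2n^2-|\{i:\pi(i)\notin\mathcal H_i\}|\log n,$$
where $\pi$ ranges over all permutations. By (6), their width is at most $n\log(\omega^r+1)+\tilde O(\sqrt n)=o(n\log n)$. Apply Lemma 2 with centers $\theta\rho P*P$, where $P$ ranges over the grid of Step 3. There are again $e^{O(nL\log n)}$ indices.

Take $\mathcal H$ as in Step 2. Apply Lemma 4(a) to the labels, conditionally on $\mathcal O'$ and with $h=L\omega$. Call the pinned labels $Z'$, and put $P=\mathbb E[\sigma\mid\mathcal O',Z']$. Average the score of $\sigma$ given $(\mathcal O',Z')$. Its distance to the center is bounded exactly as in Step 3. Using (9) and (14), and dividing by $\theta\rho^2n^2/2$, we obtain
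$$1\le\frac{2\,\mathbb E(P*P)(\mathbf X)}{\rho n^2}+\frac\theta2+\frac{\delta_T}{\theta c}+o(1).\tag{15}$$

Let $\sigma'$ be a conditionally independent copy of $\sigma$ given $(\mathcal O',Z')$. Let $p$ be the expected fraction of vertices on which they differ. By (10),
$$2\,\mathbb E(P*P)(\mathbf X)=\sum_j\mathbb EV(j,\sigma'(j))\le\rho n^2\big(1-(1-c^{-1/2})p+o(1)\big).$$
Together with (15), this gives
$$(1-c^{-1/2})\,p\le\frac\theta2+\frac{\delta_T}{\theta c}+o(1).$$
By stability, a labeling drawn from the posterior given $\mathcal O'$ alone has error at most $p+1/\omega$. Since $c>1$, letting $n\to\infty$, then $T\to\infty$, and then $\theta\to0$ completes the proof. ∎

## Appendix C: Proof of Theorem 2

Relations (3), (4) and (8) remain valid under the present assumptions. Note that $D\to\infty$, $\lambda=o(\rho n)$ and $L\le\sqrt n$. W.h.p. each matrix $\Phi_x=(\phi(x,Y_{ab}))_{a,b}$ has operator norm $O(\sqrt n)$, because it is symmetric with independent, bounded, centered entries. Fix such a $\mathbf Y$.

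**The matrix for fixed $\mathcal S$.** Work under $P_0$, and write $M=\sum_eM_e$, where $M_e$ contains the two blocks belonging to the vertex pair $e$. The $M_e$ are independent and centered, and have disjoint supports. Also $\|M_e\|_F=O(L)$.

The matrix $\sum_eM_e^2$ is block diagonal. Since each label is in at most $DL$ sets, its operator norm is at most $DL\sum_x\|\Phi_x\|_{op}^2=O(nDL)$.

We use the bound of Bandeira, Boedihardjo and van Handel [23]. For symmetric $d\times d$ matrices $A_e$ and independent standard Gaussians $g_e$,
$$\mathbb E\Big\|\sum_eg_eA_e\Big\|_{op}\le2a+O\big(\sqrt{av}\,(\log d)^{3/4}\big).$$
Here $a^2=\|\sum_eA_e^2\|_{op}$, and $v^2$ is the operator norm of the covariance matrix of the entries. For disjoint supports, $v=\max_e\|A_e\|_F$. Gaussian symmetrization now gives
$$\mathbb E_0\|M\|_{op}=O(\sqrt{nDL})=o(\lambda).$$

The number $\|\hat M\|_F$ is the Frobenius distance from $M$ to the operator norm ball of radius $\lambda$. With $\|\cdot\|_*$ the nuclear norm,
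$$\|\hat M\|_F=\sup_{\|W\|_F\le1}\big\{\langle W,M\rangle-\lambda\|W\|_*\big\}.$$
Thus both $\|M\|_{op}$ and $\|\hat M\|_F$ are suprema of scores whose arrays have norm $O(L)$. By (8), $\hat M=0$ except with probability $e^{-\Omega(n/L)}$. Since $\|\hat M\|_F=O(nL)$ always, $\mathbb E_0\|\hat M\|_F=o(1)$.

**All $\mathcal S$ simultaneously.** Apply (8) to $\|\hat M\|_F$, take a union bound over at most $(n+1)^{nL}$ choices of $\mathcal S$, and use (4). W.h.p., every choice satisfies
$$\|\hat M\|_F^2=O\big(L^2(nL\log n+n^2I_n)\big)=o(L^2n^2I_n\log n).$$
Let $z$ indicate the pairs $(i,\sigma(i))$ that lie in $\mathcal S$. The seeds are independent of $\hat M$, and $\hat z$ has mean $z$. Averaging over the seeds gives
$$\mathbb E\|\hat M\hat z-Mz\|^2\le O(n/s)\|\hat M\|_F^2+2\lambda^2n=o(\rho^2n^3).\tag{16}$$

**Rounding.** Fix $\epsilon>0$ with $(1+\epsilon)\sqrt{2n\log n}\le(1-6\epsilon)\rho n$ for large $n$. Let $J$ be the set of vertices whose true labels were removed, so $|J|\le n/D$. Then $(Mz)_{(j,b)}=V(j,b)-V_J(j,b)$, where $V_J$ is the part of the sum $V$ over $i\in J$.

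Condition on $\mathbf Y$ and $\sigma$, and fix any $J$ with $|J|\le n/D$. The events $\{\max_b|V_J(j,b)|>\epsilon\rho n\}$ are independent over $j\notin J$. The conditional means are $O(\rho n/D)$, so Hoeffding's inequality bounds the probability of each event by $2ne^{-\Omega(D\log n)}\le1/n$. A union bound shows that, w.h.p., only $O(n/\log n)$ of these events occur for every such $J$.

By Chebyshev's and Bernstein's inequalities, w.h.p. all but $o(n)$ vertices also satisfy
$$V(j,\sigma(j))\ge(1-\epsilon)\rho n,\qquad\max_{b\ne\sigma(j)}V(j,b)\le(1-6\epsilon)\rho n.$$
By (16), w.h.p. only $o(n)$ coordinates of $\hat M\hat z-Mz$ exceed $\epsilon\rho n$ in absolute value. Every vertex outside $J$ and these exceptional sets is labeled correctly. ∎

## Appendix D: Proofs of Theorems 3 and 4

We first record a Fano bound of the type used in [1]. Suppose that $W$ reveals the labels outside a vertex set that is independent of the graphs and of $\sigma$, and whose size divided by $n$ tends to $u$ in probability. Then $H(\sigma\mid W)=(u+o(1))n\log n$. Only pairs meeting this set carry further information, so
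$$I(\sigma;\mathbf X,\mathbf Y\mid W)\le(u-u^2/2+o(1))n^2I_n.$$
Moreover, $H(\sigma\mid\hat\sigma)\le n\log2+(\text{error})\cdot n\log n$. So any estimator based on the graphs, on $W$, and on a further variable of entropy $o(n\log n)$ has error at least
$$u(1-c+cu/2)-o(1).\tag{17}$$

**Theorem 4.** Draw $\sigma'$ independently from the posterior given the graphs, and put $\mathcal L_i=\{\sigma(i),\sigma'(i)\}$. By (17) with $u=1$, the two labelings differ on an expected fraction at least $1-c/2-o(1)$ of the vertices. They are exchangeable given $(\mathbf X,\mathbf Y,\mathcal L)$. By the triangle inequality, every strategy has error at least half this fraction. ∎

**Theorem 3, case $1\le c<c^*$.** Since $c-1<\kappa\beta$, we can choose $\alpha$ with
$$\frac{2(c-1)}{c(1-\gamma)}<\alpha<\frac{c-1+\beta}{c}.$$
Then $\alpha\in(0,1)$ and $1-\beta<c(1-\alpha)$. Fix $b_0$ strictly between these last two numbers, and fix a set $S$ of $\lfloor\alpha n\rfloor$ vertices. Vertices outside $S$ receive singleton sets. A vertex $j\in S$ receives its fingerprint shortlist, in the spirit of [8]:
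$$\Big\{b\in\sigma(S):\ \sum_{i\notin S}\log\big(1+\rho\phi(X_{ij},Y_{\sigma(i)b})\big)\ge b_0\log n\Big\}.$$
If this set omits $\sigma(j)$ or has more than $L$ elements, call $j$ exceptional and use $\{\sigma(j)\}$ instead.

For $b=\sigma(j)$, the sum has mean $(c(1-\alpha)+o(1))\log n$ and variance $O(\log n)$. By Markov's inequality, a wrong label passes the test with probability at most $n^{-b_0}$. Since $1+n^{1-b_0}=o(L)$, each vertex is exceptional with probability $o(1)$.

The sets are determined by the graphs, the labels outside $S$, and the exceptional vertices with their labels. The last item has entropy $o(n\log n)$. So (17) applies with $u=\alpha(1-\gamma)$, and it is positive by the choice of $\alpha$.

**Theorem 3, case $c<1$.** Choose an integer $k\ge3$ and $\alpha,\theta\in(0,1)$ with
$$\eta:=1-1/k-(1+\theta)(1+\alpha)c>0.$$
Fix a set $S$ of $k\lfloor\alpha n/k\rfloor$ vertices. Let $\tau$ range over the permutations of $S$ whose cycles all have length $k$. For $D\subseteq S$, put
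$$\Pi_D=\sigma+(\sigma\circ\tau)_D,\qquad K_D=\rho\,\Pi_D*\Pi_D,\qquad R_D=\prod_e\frac{1+K_{D,e}(X_e)}{1+K_{\emptyset,e}(X_e)}.$$
All entries of $K_D$ are $\tilde O(n^{-1/2})$. Let $Z$ be the average of $R_S$ over $\tau$.

The generator draws $\tau$ with probability proportional to $R_S$. It outputs $\mathcal L_j=\{\sigma(j),\sigma(\tau(j))\}$ for $j\in S$, and singletons elsewhere.

Let $\mathbb Q$ be the law under which $\sigma,\tau,\mathbf Y$ are independent, $\tau$ is uniform, and the $X_e$ are conditionally independent with laws $P_X(1+K_{S,e})$. The actual joint law has density $1/Z$ with respect to $\mathbb Q$. We claim that, for some $\zeta>0$,
$$\log Z\ge-n^{1-\zeta}\quad\text{w.h.p.}\tag{18}$$

Assume (18) for now. Under $\mathbb Q$, the graphs depend on $(\sigma,\tau)$ only through the sets. Given the sets, each cycle has two equally likely labelings, independently of the other cycles. By Chebyshev's inequality, w.h.p. at least $\delta_1n$ cycles contain no seed, where $\delta_1=\alpha(1-\gamma)^k/(2k)$.

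By Hoeffding's inequality, the $\mathbb Q$-probability that this happens and the strategy makes fewer than $\delta_1n/4$ mistakes is at most $e^{-\delta_1n/8}$. By (18), the actual probability is at most $o(1)+e^{n^{1-\zeta}-\delta_1n/8}=o(1)$. This proves the theorem.

*Proof of (18).* Fix $\sigma$ and a regular $\mathbf Y$, and put $\nu=\theta/(1+\theta)$. Then $\mathbb EZ=1$ and $\mathbb EZ^{1+\nu}=\mathbb E_{\mathbb Q}Z^\nu$. Condition on $\tau$ under $\mathbb Q$. Let $\tau'$ be an independent uniform choice, with associated quantities $K'_S,R'_S$. Write
$$Z=\sum_{D\subseteq S}R_DZ_D,\qquad Z_D=\mathbb E_{\tau'}\big[\mathbf 1\{\tau'\text{ agrees with }\tau\text{ exactly on }D\}\,R'_S/R_D\big].$$

We first bound the probability of agreement on $D$. Delete one arc from each complete cycle among the arcs $j\to\tau(j)$, $j\in D$. This leaves disjoint paths with $r\ge(1-1/k)|D|$ arcs and $v\le2r$ vertices. Generate $\tau'$ by placing $S$ uniformly into positions grouped in cycles. If $\tau'$ contains these paths, the position of the first vertex of each path determines the others. So the probability is at most
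$$|S|^{v-r}\frac{(|S|-v)!}{|S|!}\le\Big(\frac{e^2}{|S|}\Big)^r\le n^{-(1-1/k-o(1))|D|}.$$

Next, expand each edge factor to second order. The remainders total $\tilde O(\sqrt n)$. For $\tau'$ with agreement set $D$,
$$\log\mathbb E_{\mathbb Q}[R'_S/R_D]\le\langle K_S-K_D,\,K'_S-K_D\rangle+\tilde O(\sqrt n),$$
$$\log\mathbb E_{\mathbb Q}R_D^\theta\le\tfrac12\theta(1+\theta)\|K_D-K_\emptyset\|^2+\theta\langle K_S-K_D,\,K_D-K_\emptyset\rangle+\tilde O(\sqrt n).$$
By (5), the matrices involved satisfy $\langle\Pi*\Pi,\Pi'*\Pi'\rangle=\langle\Pi,\Pi'\rangle^2/2+\tilde O(n^{3/2})$. The main terms cancel in both inner products above, which are therefore $\tilde O(\sqrt n)$. Also
$$\|K_D-K_\emptyset\|^2\le\rho^2(1+\alpha)n|D|+\tilde O(\sqrt n).$$
For large $n$, Hölder's inequality yields
$$\mathbb E_{\mathbb Q}(R_DZ_D)^\nu\le(\mathbb E_{\mathbb Q}R_D^\theta)^{\nu/\theta}(\mathbb E_{\mathbb Q}Z_D)^\nu\le e^{\tilde O(\sqrt n)}\,n^{-\nu\eta|D|/2}.$$
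Since $x\mapsto x^\nu$ is subadditive, summing over $D$ gives
$$\mathbb EZ^{1+\nu}\le\exp\big(\tilde O(\sqrt n)+n^{1-\nu\eta/2}\big)\le e^{n^{1-3\zeta}}$$
for some $\zeta>0$. As $\mathbb E[Z\mathbf 1\{Z\ge1/2\}]\ge1/2$, Hölder's inequality implies $P(Z\ge1/2)\ge e^{-O(n^{1-3\zeta})}$.

Changing one $X_e$ changes $\log Z$ by $\tilde O(n^{-1/2})$. By McDiarmid's inequality,
$$P(|\log Z-\mathbb E\log Z|\ge y)\le2e^{-y^2/\tilde O(n)}.$$
The last two bounds force $\mathbb E\log Z\ge-\tilde O(n^{1-3\zeta/2})$. Applying the concentration bound once more proves (18). ∎
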